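# Almost Lipschitz parameter identification from one transient pattern in parabolic partial differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider estimating the coefficients of a pattern-forming PDE from one spatial snapshot, when the snapshot is not an equilibrium and neither the initial state nor the elapsed time is known. The models are semilinear parabolic systems on a torus. Their reaction terms are polynomials of known degree satisfying an explicit nondegeneracy condition, and quadratic reactions in one dimension are excluded. For almost every initial state, drawn from a suitable Gaussian measure, the values of all components on any open set determine the coefficients up to the unit of time. Under a priori bounds, the determination is Hölder stable with every exponent less than one, while exponent one fails for every initial state. From $n$ noisy pixels, a minimum distance estimate has error at most $n^{-1/2+o(1)}$. The results apply to the Swift–Hohenberg equation and to the Gray–Scott system with unequal diffusivities.

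**Keywords** Parameter estimation · Pattern formation · Conditional stability · Unknown initial data

**Mathematics Subject Classification** 35R30 · 35K58 · 35B36

## 1 Introduction

A pattern in a material or a tissue can often be imaged only once. The usual way to fit a model to such an image is to assume that it shows a steady state (Garvie et al. 2010; Sgura et al. 2019; Matas-Gil and Endres 2023). Glasner (2021) interpolates between two formulations of this kind, minimum distance and minimum residual. He finds that the estimates can remain reasonable for transient patterns, and leaves the explanation open. For a pattern far from equilibrium, his estimates first improve and then deteriorate as the regularization is removed. This raises a basic question: how accurately does one transient pattern determine the parameters?

There is reason to be pessimistic. The linearized flow has dense range, so to first order any change of parameters can be offset by changing the unknown initial state. Recovering that state is a severely ill-posed backward problem.

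We show that the parameters can nevertheless be recovered almost as stably as in a well-posed problem. For nondegenerate polynomial models and almost every initial state, a data error $\delta$ on an arbitrarily small window produces a parameter error $O(\delta^{1-\epsilon})$ for every $\epsilon>0$. The estimate is global over compact parameter sets and bounded solutions. The pattern need not be small, slow or close to an equilibrium.

Earlier stability results use more information. Kaltenbacher and Rundell (2019, 2020) recover reaction terms from final-time data with known initial data. Chen and Ren (2026) allow an unknown initial state and obtain Lipschitz stability for the coefficients, using two snapshots and interior observations over time intervals. We are not aware of an earlier stability estimate for these models from a single time with an unknown initial state.

A second group of results uses randomness. Boullé et al. (2026) prove a zero-one law for identification from one input–solution pair. Alberti et al. (2026) obtain Lipschitz stability in finite-dimensional classes from one known random input, by a dimension count that has a quantitative counterpart in Sect. 4.4. Schlicke (2026) identifies linear stochastic systems from the second-order statistics of a stationary snapshot. In our problem the random input is never observed, and competing models may use any initial state.

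The proof draws on several known ideas:

- Backward solvability is tested through analyticity in time, as in Dong and Zhang (2020) for the heat equation.
- Interacting waves are used as in higher-order linearization (Kurylev et al. 2018) and in the normal form of Foias and Saut (1987).
- Resonances serve as obstructions, in the spirit of Zakharov and Schulman (1980).
- Lemma 4 uses a convex weight of the type introduced for backward uniqueness by Lees and Protter (1961).

Section 2 formulates the problem and states the results. Section 3 contains the algebraic part of the argument. Sections 4 and 5 prove stability of the residual and distance formulations. Two examples follow in Sects. 6 and 7.

## 2 Formulations for transient data

Fix integers $d,r,m\ge1$ and $g\ge2$ with $(d,g)\ne(1,2)$. On $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ consider

$$u_t=N(u;\mu)\equiv-p(-\Delta)u+f(u),\qquad u(t,x)\in\mathbb R^r. \tag{1}$$

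Here $p=\operatorname{diag}(p_1,\dots,p_r)$. Each $p_c$ is a real polynomial of degree $m$, with no constant term and leading coefficient $D_c>0$. We write $D=\operatorname{diag}(D_c)$. The map $f$ is a real polynomial of degree at most $g$, and $F$ is its homogeneous part of degree $g$.

The parameter $\mu$ lists all coefficients of $p$ and $f$. Since $N$ is linear in $\mu$, the expression $N(u;E)$ makes sense for any coefficient vector $E$. Multiplying $\mu$ by a positive number only changes the unit of time, so we normalize $D_1=1$. Throughout, $P$ is a compact set of such parameters, $S_\mu(t)$ is the solution operator, and $e_1,\dots,e_r$ is the standard basis of $\mathbb R^r$.

**Definition** The parameter $\mu$ is *nondegenerate* if:

- (a) $D_1,\dots,D_r$ are distinct.
- (b) No component $F_c$ vanishes identically, and the graph joining $c$ to $c'$ whenever $F_c$ depends on $u_{c'}$ is connected.
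- (c) The identity $F'(y)(y_0+Hy)\equiv HF(y)$, with $y_0\in\mathbb R^r$ and $H$ a real diagonal matrix, holds only for $y_0=0$ and $H=0$.

These conditions are open. For a scalar equation they say only that $F\ne0$.

Let $X_0$ and $X$ be the spaces with norms

$$\|u\|=\sum_{l\in\mathbb Z^d}|\hat u(l)|,\qquad \|u\|_X=\sum_{l\in\mathbb Z^d}(1+|l|)^{2m}|\hat u(l)|.$$

Both norms are submultiplicative on scalar functions. The initial state is a random series

$$u_0=\bar u+\sum_n\sigma_n\gamma_n\varphi_n,\qquad \sum_n\sigma_n(1+|l_n|)^{2m}<\infty,\qquad \log\sigma_n=o(|l_n|^{2m}). \tag{2}$$

Here $\bar u\in X$ is real, $\sigma_n>0$, and the $\gamma_n$ are independent standard Gaussians. The $\varphi_n$ form the real Fourier basis, with wave vectors $l_n$. None of the estimators uses this law.

### 2.1 Distance and residual

Given $\tau,M>0$, replace the set of equilibria by the reachable set

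$$\mathcal R_\nu=\{v(0):\ v\in C([-\tau,0];X_0)\text{ is real},\ v_t=N(v;\nu),\ \|v(t)\|\le M\}.$$

Any snapshot of a classical solution at a positive time lies in such a set. For data $u_T$ on an open set $\omega$, the minimum distance formulation is

$$\min_{\nu\in P,\ \psi\in\mathcal R_\nu}\|\psi-u_T\|_{L^2(\omega)}. \tag{3}$$

The residual $N(u_T;\nu)$ does not vanish for a transient, so it also needs a replacement. Decreasing $\tau$ enlarges $\mathcal R_\nu$, and we take $\tau$ small in terms of $P$ and $M$. Then $S_\nu(t)\psi$ exists for imaginary $t$ with $|t|\le\tau$, whenever $\nu\in P$ and $\|\psi\|\le M+1$ (see the appendix). Define

$$\mathcal D(\psi;\nu)=\inf_Z\ \max_{|y|\le\tau}\|S_\nu(\mathrm iy)\psi-Z(\mathrm iy)\|. \tag{4}$$

The infimum is over $X_0$-valued functions that are continuous on the half-disc $\{|t|\le\tau,\ \operatorname{Re}t\le0\}$, holomorphic inside it, and bounded by $M+2$. Evaluating $\mathcal D$ involves one solution of (1) in imaginary time and a convex minimization. There is no search over initial states.

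The appendix shows that $\mathcal D(\psi;\nu)=0$ for $\psi\in\mathcal R_\nu$, with the infimum attained, and that

$$\|S_\nu(\mathrm iy)\psi-S_{\nu'}(\mathrm iy)\psi'\|\le C\|\psi-\psi'\|+C(1+\|\psi\|_X)|\nu-\nu'|. \tag{5}$$

The last term is omitted when $\nu=\nu'$. The same bound follows for $|\mathcal D(\psi;\nu)-\mathcal D(\psi';\nu')|$.

### 2.2 Main results

**Theorem 1** *For almost every $u_0$ in (2), the following holds. Let $\mu$ be any nondegenerate parameter, and let $T>0$ be any time at which $\phi=S_\mu(T)u_0$ exists. Fix $P,\tau,M$, a nonempty open set $\omega\subset\mathbb T^d$, and $\epsilon\in(0,1)$. Then there is a constant $C$ such that*

$$|\nu-\mu|+\|\psi-\phi\|\le C\,\|\psi-\phi\|_{L^2(\omega)}^{1-\epsilon}\qquad\text{for all }\nu\in P,\ \psi\in\mathcal R_\nu. \tag{6}$$

The exceptional set does not depend on $\mu$ or $T$, so the observation time may be chosen by watching the pattern. The constant $C$ depends on $u_0,\mu,T$ and the other fixed quantities.

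**Theorem 2** *In the setting of Theorem 1, suppose $\mu\in P$ and $\phi\in\mathcal R_\mu$. Let $x_1,\dots,x_n$ be a uniform grid in a fixed cube. Let $Y_i=\phi(x_i)+\zeta_i$, with independent centered Gaussian errors of any fixed variance. Suppose $(\hat\nu,\hat\psi)$ minimizes $n^{-1}\sum|Y_i-\psi(x_i)|^2$ to within $1/n$ over $\nu\in P$, $\psi\in\mathcal R_\nu$. Then for every $\epsilon>0$, the bound $|\hat\nu-\mu|\le n^{-1/2+\epsilon}$ holds with probability tending to one.*

The exponent in (6) cannot be raised to one.

**Theorem 3** *Let $u_0\in X$ be real, let $\mu$ be any parameter, and let $T\ge\tau$. If $\|S_\mu(t)u_0\|<M$ on $[0,T]$, then*

$$\inf_{\psi\in\mathcal R_\nu}\|\psi-S_\mu(T)u_0\|=o(|\nu-\mu|)\qquad\text{as }\nu\to\mu.$$

Most of the work lies in the following lower bound for the residual.

**Theorem 4** *Fix $P$, $M$ and a small $\tau$ as in Sect. 2.1. For almost every $u_0$ the following holds. Suppose $\mu\in P$ is nondegenerate, $T>\tau$, and $\|S_\mu(t)u_0\|<M$ on $[0,T]$. Then for every $\epsilon>0$ there is $c>0$ with*

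$$\mathcal D(S_\mu(T)u_0;\nu)\ge c\,|\nu-\mu|^{1+\epsilon}\qquad\text{for all }\nu\in P.$$

By (5), if $\|u_T-S_\mu(T)u_0\|\le\delta\le1$, then minimizing $\mathcal D(u_T;\cdot)$ also gives an error $O(\delta^{1-\epsilon})$.

The proof compares two rates. Under the true model, $j$ waves of frequency about $R$ can be placed in the snapshot at a cost $e^{O(jR^{2m})}$ in the initial state. Under a wrong model, their interaction excites a mode that grows backward in time at a rate of order $(jR)^{2m}$. For large $j$ the second rate is much greater than the first.

## 3 The frequency cascade

Call a parameter *principal* if all its coefficients except $D$ and $F$ vanish. An *admissible triple* consists of

- a nondegenerate principal parameter $\mu_*=(D,F)$,
- a principal parameter $\nu_*=(D',G)$, and
- a coefficient vector $E\ne0$ with zero $D_1$ entry, such that $\nu_*-\mu_*=\kappa E$ for some $\kappa\ge0$.

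The associated system, in variables $(s,y)$, is

$$\begin{aligned}u_s&=N(u;\mu_*),\qquad v_s=N(v;\nu_*),\\ W_s&=-D'(-\Delta)^mW+\Big(\int_0^1G'(u+\theta(v-u))\,d\theta\Big)W+N(u;E),\end{aligned} \tag{7}$$

with $v(0)=u(0)$ and $W(0)=0$. Thus $v-u=\kappa W$. When $\kappa=0$, the function $W$ is the derivative of the solution in the parameter direction $E$.

Fix $j\ge2$, labels $c_1,\dots,c_j\in\{1,\dots,r\}$, and frequencies $\xi_1,\dots,\xi_j\in\mathbb C^d$. Write $|\xi|^{2k}=(\xi\cdot\xi)^k$. For $B\subset[j]=\{1,\dots,j\}$ put

$$\xi_B=\sum_{i\in B}\xi_i,\qquad \ell_B=\sum_{i\in B}D_{c_i}|\xi_i|^{2m},\qquad z^B=\prod_{i\in B}z_i.$$

Expand $u=\sum_Bz^Bu_B(s)e^{\mathrm i\xi_B\cdot y}$ modulo the relations $z_i^2=0$, and expand $v$ and $W$ in the same way. Then (7) becomes a triangular system of ordinary differential equations. For initial values $u_B(0)=v_B(0)=\Phi_B$ with $\Phi_\emptyset=0$, repeated use of Duhamel's formula gives

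$$W_{[j]}(s)=\sum_{\pi}K_{|\pi|}\big(s;(\xi_B)_{B\in\pi}\big)\big[(\Phi_B)_{B\in\pi}\big]. \tag{8}$$

The sum is over partitions of $[j]$. Each $K_n$ is an $n$-linear map, independent of $j$, which is entire in $s$ and in the frequencies.

A *rate of $B$* is a number $\sum_{B'\in\pi}d_{B'}|\xi_{B'}|^{2m}$, where $\pi$ partitions $B$ and each $d_{B'}$ is an entry of $D$ or $D'$. The rate is *primary* if $\pi$ has one block, and *composite* otherwise. By induction, $W_{[j]}$ is a sum of terms $q(s)e^{-\lambda s}$, where $\lambda$ is a rate of $[j]$ and $q$ is a polynomial of degree bounded independently of $\xi$.

Call $\xi$ *regular at $B$* if no primary rate of $B$ equals a composite rate of $B$. Call it *regular* if this holds for every $B$. Comparing the two highest degrees shows that

$$\zeta\mapsto d_0|\zeta+\eta|^{2m}-d_1|\zeta|^{2m}\ \text{ is nonconstant if }\eta\neq0\text{ and }d_0,d_1>0. \tag{9}$$

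Hence the regular points form the complement of a proper algebraic set, which is connected and dense. For regular $\xi$ choose

$$\Phi_{\{i\}}=e_{c_i},\qquad (D|\xi_B|^{2m}-\ell_B)\Phi_B=\sum_{\{B_1,\dots,B_g\}}F^{(g)}[\Phi_{B_1},\dots,\Phi_{B_g}]\quad(|B|\ge2). \tag{10}$$

The sum is over partitions of $B$ into $g$ blocks. This choice gives $u_B=e^{-\ell_Bs}\Phi_B$, and $\Phi_B=0$ for $1<|B|<g$.

Let $W^\sharp$ be the part of $W_{[j]}$ carrying the primary rates. The polynomials in $\partial_s$ that annihilate the primary and composite parts are coprime. Bézout's identity therefore gives

$$W^\sharp=\beta(\partial_s;\xi)W_{[j]}, \tag{11}$$

where $\beta$ is a polynomial whose coefficients are holomorphic wherever $\xi$ is regular at $[j]$. In particular, $W^\sharp$ is holomorphic on the regular set.

**Proposition 1** *For each admissible triple and each $J\ge g$, there are $j\in[J,2J]$, labels, and a real regular $\xi$ such that $W^\sharp\ne0$ and every $\xi_i$ lies within $1/2$ of $(1,0,\dots,0)$.*

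### 3.1 Resonances

**Lemma 1** *Let $\eta\in\mathbb R^d\setminus\{0\}$, let $d_0,\dots,d_g>0$, and let $\Sigma\subset\mathbb C$ be finite. There are $\xi_1,\dots,\xi_g\in\mathbb C^d$ with sum $\eta$ such that*

$$d_0|\eta|^{2m}=\sum_id_i|\xi_i|^{2m},\qquad |\xi_B|^{2m}\notin\Sigma\quad\text{for }\emptyset\ne B\subsetneq[g].$$

*Proof* If $g\ge3$, take $\xi_i=t_i\eta$ with $\sum t_i=1$. On this affine space, $\sum d_it_i^{2m}-d_0$ is nonconstant along every complex line with a real direction. Its zero set is therefore a nonempty hypersurface. The excluded points lie on finitely many hyperplanes $\sum_{i\in B}t_i=\text{const}$. Each of these contains a line with a real direction, so none is a component of the hypersurface.

If $g=2$, then $d\ge2$. Take $\xi_1=t\eta+t'\eta^\perp$, where $\eta^\perp$ is orthogonal to $\eta$ and has the same length. Then

$$(|\xi_1|^2,|\xi_2|^2)=|\eta|^2\big(t^2+t'^2,\ (1-t)^2+t'^2\big)$$

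takes every value in $\mathbb C^2$, and the claim follows. ∎

### 3.2 The first interaction

**Lemma 2** *For some $j$ with $2\le j\le g$ and some labels, $W^\sharp$ is not identically zero in $\xi$.*

*Proof* Suppose otherwise. For $\mathbf c=(c_1,\dots,c_g)$, let $F^c_{\mathbf c}$ be component $c$ of $F^{(g)}[e_{c_1},\dots,e_{c_g}]$. Put

$$\Omega^c_{\mathbf c}=D_c|\xi_{[g]}|^{2m}-\ell_{[g]},\qquad \Phi^c_{\mathbf c}=F^c_{\mathbf c}/\Omega^c_{\mathbf c}.$$

For each $k\ge1$, the polynomials $|\xi_{[g]}|^{2k},|\xi_1|^{2k},\dots,|\xi_g|^{2k}$ are linearly independent, since only the first has mixed terms.

*Case $\kappa>0$.* Let $\Phi'$ be defined by (10) for $\nu_*$. For $j=g$,

$$\kappa W^\sharp=e^{-sD'|\xi_{[g]}|^{2m}}(\Phi_{[g]}-\Phi'_{[g]}),$$

so $\Phi_{[g]}\equiv\Phi'_{[g]}$. Whenever $F^c_{\mathbf c}\ne0$, the two denominators are proportional, and hence $D'_c/D_c=D'_{c_i}/D_{c_i}$ for all $i$. Condition (b) and $D_1'=D_1$ give $D'=D$. Then $G=F$, contradicting $\kappa E\ne0$.

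*Case $\kappa=0$.* Write $E=(\dot p,\dot f)$. Let $\dot F$ be the part of $\dot f$ of degree $g$, and set

$$y_0=\dot f(0),\qquad H=\dot f'(0),\qquad L(\xi)=H-\dot p(|\xi|^2).$$

Then $W_\emptyset=sy_0$. For $j\ge2$, the forcing in the equation for $W_{[j]}$ has only composite rates. Component $c$ of $W^\sharp(0)$ is therefore the Laplace transform of the forcing, continued as a rational function and evaluated at $-D_c|\xi_{[j]}|^{2m}$.

For $2\le j<g$, write $\Omega=D_c|\xi_{[j]}|^{2m}-\ell_{[j]}$. This rule gives

$$-\frac{\dot f_c^{(j)}(0)[e_{c_1},\dots,e_{c_j}]}{\Omega}+\mathbf 1_{j=g-1}\frac{F_c^{(g)}[y_0,e_{c_1},\dots,e_{c_j}]}{\Omega^2}=0.$$

Both numerators must vanish. So $\dot f$ has no terms of degrees $2,\dots,g-1$. If $g\ge3$, we also get $F'(y)y_0\equiv0$, and $y_0=0$ by (c).

Now take $j=g$. Let $H_1=F''[y_0,\cdot]$ if $g=2$, and $H_1=0$ otherwise. Then

$$W_{\{i\}}'=-D|\xi_i|^{2m}W_{\{i\}}+(L(\xi_i)+sH_1)e_{c_i}e^{-\ell_{\{i\}}s},$$

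and the forcing for $W_{[g]}$ is

$$e^{-\ell_{[g]}s}\Big(\dot F^{(g)}[e_{c_1},\dots,e_{c_g}]+(L(\xi_{[g]})+sH_1)\Phi_{[g]}\Big)+\sum_iF^{(g)}[u_{\{1\}},\dots,W_{\{i\}},\dots,u_{\{g\}}].$$

Evaluating the Laplace transform and multiplying by $-\Omega^c_{\mathbf c}$ gives

$$\dot F^c_{\mathbf c}+\mathcal C(L)^c_{\mathbf c}-\mathcal C(H_1)^c_{\mathbf c}/\Omega^c_{\mathbf c}=0, \tag{12}$$

where

$$\mathcal C(L)^c_{\mathbf c}=\sum_{c'}L(\xi_{[g]})_{cc'}\Phi^{c'}_{\mathbf c}-\sum_{i,c'}\Phi^c_{\mathbf c[i\to c']}L(\xi_i)_{c'c_i}.$$

Here $\mathbf c[i\to c']$ is $\mathbf c$ with its $i$th label replaced by $c'$.

The homogeneous parts of (12) in $\xi$ vanish separately. If $\dot p_{c,k}$ is the coefficient of degree $k$ in $\dot p_c$, the part of degree $2k-2m$ gives

$$F^c_{\mathbf c}\Big(\dot p_{c,k}|\xi_{[g]}|^{2k}-\sum_i\dot p_{c_i,k}|\xi_i|^{2k}\Big)=\mathbf 1_{k=m}\,\dot F^c_{\mathbf c}\,\Omega^c_{\mathbf c},\qquad1\le k\le m.$$

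For $k<m$, condition (b) gives $\dot p_{c,k}=0$. For $k=m$, it shows that $\dot p_{c,m}/D_c$ is independent of $c$. This ratio is zero at $c=1$, so $\dot p=0$, and then $\dot F=0$. The parts of degrees $-2m$ and $-4m$ give $\mathcal C(H)=\mathcal C(H_1)=0$.

It remains to show that a constant real matrix $K$ with $\mathcal C(K)=0$ is zero. Let $c\ne c'$, and choose $\mathbf c$ with $F^{c'}_{\mathbf c}\ne0$. On the set $\{\Omega^{c'}_{\mathbf c}=0,\ \xi_{[g]}=\eta\}$, with $\eta\neq0$ real, the other denominators in $\mathcal C(K)^c_{\mathbf c}$ are

$$(D_{c''}-D_{c'})|\eta|^{2m}\quad(c''\ne c'),\qquad (D_c-D_{c'})|\eta|^{2m}-(D_{c''}-D_{c_i})|\xi_i|^{2m}.$$

By (a) and Lemma 1, there is a point of this set where none of them vanishes. Multiplying by $\Omega^{c'}_{\mathbf c}$ and approaching that point gives $K_{cc'}=0$.

For diagonal $K$, the equation $\mathcal C(K)=0$ says that $KF(y)=F'(y)Ky$. So $K=0$ by (c). Thus $H=H_1=0$, and (c) now gives $y_0=0$ for $g=2$ as well. Hence $E=0$, a contradiction. ∎

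### 3.3 Interactions of higher order

**Lemma 3** *If $W^\sharp\not\equiv0$ for some labels at order $j\ge2$, the same is true at order $j+g-1$.*

*Proof* Mark the quantities at order $j$ with a tilde, and let $c$ be the first label. Choose a real $\eta\ne0$ such that $\widetilde W^\sharp\ne0$ at some regular point with first frequency $\eta$. By (b), choose $\mathbf c$ with $F^c_{\mathbf c}\ne0$. Replace the first index by $g$ indices with labels $\mathbf c$.

Lemma 1 provides frequencies $\xi_1^*,\dots,\xi_g^*$ with sum $\eta$, with $\Omega^c_{\mathbf c}=0$, and with all nonempty partial sums nonzero. Choose the other $j-1$ frequencies so that the order $j$ point is regular, $\widetilde W^\sharp\ne0$, and the enlarged point $\xi^*$ is regular at every $B\not\subset[g]$.

The last requirement excludes only a proper algebraic set. Indeed, such a $B$ contains a free index, lying in some block $B'$ of the partition. The vector $\xi_{B\setminus B'}$ is generically nonzero, so (9) applies.

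Let $\xi\to\xi^*$ through regular points, and write $\Omega=\Omega^c_{\mathbf c}$. By (a), only component $c$ of $\Phi_{[g]}$ is singular, so $\Omega\Phi_{[g]}\to F^c_{\mathbf c}e_c$. Recall that $\Phi_B=0$ for $1<|B|<g$. Induction in (10) then shows that $\Phi_B$ stays bounded if $B\not\supset[g]$, and that

$$\Omega\Phi_B\to F^c_{\mathbf c}\,\widetilde\Phi_{\widetilde B}\qquad\text{if }B\supset[g].$$

Here $\widetilde B$ is $B$ with $[g]$ contracted to one index. The induction uses $\ell_{[g]}\to D_c|\eta|^{2m}$ and the fact that at most one block of a partition contains $[g]$.

By (8), $\Omega W_{[j+g-1]}\to F^c_{\mathbf c}\widetilde W_{[j]}$ locally uniformly in $s\in\mathbb C$. The operator (11) is continuous at $\xi^*$. There it fixes the primary terms of $\widetilde W_{[j]}$ and annihilates the composite ones. Therefore $\Omega W^\sharp\to F^c_{\mathbf c}\widetilde W^\sharp\ne0$. ∎

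Lemmas 2 and 3 give an order $j\in[J,J+g-2]$ with $W^\sharp\not\equiv0$. A nonzero holomorphic function on the regular set cannot vanish on a real open set. This proves Proposition 1.

## 4 Stability of the residual formulation

### 4.1 Reduction to a probability estimate

The triples $(u_0,\mu,T)$ allowed in Theorem 4 form a relatively open subset of the separable space $X\times P\times(\tau,\infty)$. It is therefore enough to work on countably many sets $\mathcal U'\times\mathcal Q$ of the following kind.

The set $\mathcal Q$ is compact and consists of pairs $(\mu,T)$ with $\mu$ nondegenerate. The sets $\mathcal U'\subset\mathcal U\subset\mathcal U''$ are concentric closed balls in $X$ with distinct radii. On $\mathcal U''\times\mathcal Q$, the solutions satisfy $\|u(t)\|\le M$, are bounded in $C([0,T];X)$, and are Lipschitz in $u_0$ in that norm. The snapshot is Lipschitz in $(\mu,T)$ with values in $X_0$.

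For an integer $R$, write $\Lambda=R^{2m}$.

**Proposition 2** *For each $\epsilon\in(0,1)$ there is $A>0$ with the following property. For every $Q>0$ and all sufficiently large $R$,*

$$\mathbb P\Big(u_0\in\mathcal U',\ \ \mathcal D(S_\mu(T)u_0;\nu)\le e^{-\epsilon A\Lambda}|\nu-\mu|\Big)\le e^{-Q\Lambda} \tag{13}$$

*whenever $(\mu,T)\in\mathcal Q$, $\nu\in P$ and $|\nu-\mu|\ge e^{-A\Lambda}$.*

*Proof of Theorem 4 from Proposition 2* The triples $(\mu,T,\nu)$ in the proposition have a net of mesh $e^{-3A\Lambda}$ with at most $e^{CA\Lambda}$ points. Take $Q=CA+1$. By Borel–Cantelli, almost every $u_0\in\mathcal U'$ avoids the events (13) at all net points for all $R\ge R_1(u_0)$. Increasing $R_1$ and using (5), we obtain

$$\mathcal D(S_\mu(T)u_0;\nu)\ge\tfrac12e^{-\epsilon A\Lambda}|\nu-\mu|\qquad\text{whenever }|\nu-\mu|\ge e^{-A\Lambda}.$$

Given $\nu\ne\mu$, take the least $R\ge R_1$ for which this applies. If $R=R_1$, the bound is linear in $|\nu-\mu|$. Otherwise

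$$|\nu-\mu|<e^{-A(R-1)^{2m}}\le e^{-A\Lambda/2},$$

and the bound is at least $\frac12|\nu-\mu|^{1+2\epsilon}$. Let $\epsilon$ run through a sequence tending to zero. ∎

We now fix the constants in Proposition 2. Let $D_-$ and $D_+$ be the least and greatest values of the $D_c$ on $P$. Put

$$\Gamma=2^{2m}D_++3,\qquad b=\Gamma\max_{\mathcal Q}T.$$

Since $2m\ge2$, we can choose $J\ge g$ so large that

$$A=9bJ/\epsilon\qquad\text{satisfies}\qquad D_-(J/2)^{2m}>4A/\tau. \tag{14}$$

Set $\rho=e^{-b\Lambda}$, so that $e^{-\epsilon A\Lambda}=\rho^{9J}$.

Suppose (13) fails for some $Q$ along a sequence $R\to\infty$, with $\mu,T,\nu$ depending on $R$. Put $a=\Lambda^{1/(g-1)}$. The change of variables $s=\Lambda t$, $y=Rx$, $u\mapsto u/a$ replaces $\mu$ by the parameter $\mu^R$ with

$$p^R(\zeta)=\Lambda^{-1}p(R^2\zeta),\qquad f^R(u)=a^{-g}f(au).$$

Principal coefficients are unchanged, and all others are multiplied by negative powers of $R$. Thus $\kappa_R=|\nu^R-\mu^R|\ge R^{-C}|\nu-\mu|$. Along a subsequence,

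$$\mu^R\to\mu_*,\qquad\nu^R\to\nu_*,\qquad E^R=(\nu^R-\mu^R)/\kappa_R\to E,$$

and the limit is an admissible triple.

Take $j$, the labels and $\xi$ from Proposition 1. Choose $k_i\in\mathbb Z^d$ with $k_i/R\to\xi_i$. Fix a space $\mathcal H$ of real scalar trigonometric polynomials of dimension $q>2^{2J}Q/b$. For $h=(h_1,\dots,h_j)$ in $\mathcal H^j$ or its complexification, write $|h|=\max\|h_i\|$. All estimates below are uniform in $u_0\in\mathcal U$, and constants do not depend on $R$.

### 4.2 Perturbations of the initial state

We use the norm

$$\|w\|_{(R)}=\sum_l(1+|l|/R)^{2m}|\hat w(l)|.$$

It is submultiplicative and satisfies $\|w\|_{(R)}\le\|w\|_X\le\Lambda\|w\|_{(R)}$.

**Lemma 4** *Let $V$ range over a bounded set of real matrix functions in $C([0,T];X)$. For each $\sigma\ge0$ there is a real linear operator $\mathcal K_{V,\sigma}$ such that $w=\mathcal K_{V,\sigma}\psi$ solves*

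$$w_t+p(-\Delta)w-Vw=\psi$$

*and satisfies*

$$\sup_te^{-\sigma(T-t)}\|w(t)\|_{(R)}\le C\int_0^Te^{-\sigma(T-t)}\|\psi(t)\|_{(R)}\,dt.$$

*The operator is Lipschitz in $V$ in these norms. Component $c$ of $w(0)$ contains only modes with $p_c(|l|^2)\le\sigma+C$. The constants are independent of $\sigma$ and $R$.*

*Proof* Put $\Theta(t)=\sigma(T-t)+L(T-t)^2/2$ and $w=e^\Theta y$. For $V=0$, a mode with $p_c(|l|^2)=\lambda$ satisfies $y'+(\lambda+\Theta')y=e^{-\Theta}\psi$.

Solve this equation with $y(t_\lambda)=0$, where $t_\lambda$ minimizes $\lambda t+\Theta(t)$ on $[0,T]$. For $t'$ between $t_\lambda$ and $t$, convexity bounds the integral kernel by

$$e^{\lambda t'+\Theta(t')-\lambda t-\Theta(t)}\le e^{-L(t-t')^2/2}.$$

This bound is the same for all modes. The resulting operator $\mathcal K_0$ therefore has norm at most $1$ from $L^1_t$ to $L^\infty_t$, and at most $\sqrt{2\pi/L}$ on $L^\infty_t$.

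Fix $L$ so large that $\mathcal K_0V$ has norm at most $1/2$, and set $y=(I-\mathcal K_0V)^{-1}\mathcal K_0(e^{-\Theta}\psi)$. The estimate and the Lipschitz dependence follow from the Neumann series. Finally, $t_\lambda=0$ when $\lambda\ge\sigma+LT$, so these modes vanish at $t=0$. ∎

Next we construct a formal high-frequency solution. For $\theta\in\mathbb T^j$, let the Laplacian act on $e^{\mathrm in\cdot\theta}$ as multiplication by $-|\sum n_i\xi_i|^2$. The equation $U_s=N(U;\mu_*)$ has a real formal solution

$$U=\sum_{\alpha\ne0}z^\alpha U_\alpha(s,\theta)\qquad\text{with linear part}\qquad\sum_i2z_ie^{-\ell_{\{i\}}s}\cos\theta_i\,e_{c_i}.$$

Here all multi-indices $\alpha$ are allowed. Each $U_\alpha$ is $e^{-s\sum\alpha_i\ell_{\{i\}}}$ times a trigonometric polynomial in $\theta$ with coefficients polynomial in $s$. To see this, note that each coefficient solves an equation $y'+\lambda y=\text{polynomial}$. We take its polynomial solution, with $y(0)=0$ if $\lambda=0$.

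When $z^\alpha=z^B$, only the exponentials $\exp(\mathrm i\sum_{i\in B}\pm\theta_i)$ occur. By (10), the one with all plus signs has coefficient $e^{-\ell_Bs}\Phi_B$. Define

$$U_n(t,x)=\sum_{|\alpha|=n}h(x)^\alpha\,U_\alpha\big(\Lambda(t-T),k_1\cdot x,\dots,k_j\cdot x\big).$$

**Lemma 5** *For $u_0\in\mathcal U$ let $\phi=S_\mu(T)u_0$. There are functions $w_n(t)$, $1\le n\le5J$, which are homogeneous polynomials of degree $n$ in $h$, with the following properties. Put*

$$\Psi_h(u_0)=u_0+a\sum_nw_n(0),\qquad \phi_h=\phi+a\sum_nw_n(T).$$

1. *$\|w_n(T)-U_n(T)\|_{(R)}=o(1)|h|^n$, also for complex $h$.*
2. *For real $h$ with $|h|\le\rho^3$ and large $R$, the map $\Psi_h-\mathrm{id}$ takes values in the real trigonometric polynomials of degree at most $CR$. Its size and Lipschitz constant in $X$ are at most $\rho$.*
3. *For the same $h$, $\|S_\mu(T)\Psi_h(u_0)-\phi_h\|_X\le\rho^{10J}$.*

*Proof* Let $u(t)=S_\mu(t)u_0$ and $V=f'(u)$. Put

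$$\mathcal F(w)=a^{-g}\big(f(u+aw)-f(u)-aVw\big).$$

This polynomial in $w$ has terms of degrees $2,\dots,g$. Its coefficients converge in $X$ to those of the reaction term $F$ of $\mu_*$. Write $[\,\cdot\,]_n$ for the part of degree $n$ in $h$, and $w=\sum w_n$. Define recursively

$$\psi_n=[\mathcal F(w)]_n-\Lambda^{-1}\big(\partial_t+p(-\Delta)-V\big)U_n,\qquad w_n=U_n+\mathcal K_{V,(n\Gamma-1)\Lambda}(\Lambda\psi_n).$$

Only $w_1,\dots,w_{n-1}$ enter $\psi_n$. By construction,

$$\big(\partial_t+p(-\Delta)-V\big)w_n=\Lambda[\mathcal F(w)]_n. \tag{15}$$

Set $\langle w\rangle_\sigma=\sup_te^{-\sigma\Lambda(T-t)}\|w(t)\|_{(R)}$. Since $\ell_{\{i\}}\le\Gamma-3$, we have $\langle U_n\rangle_{n\Gamma-2}\le C|h|^n$. The equation for $U$, together with $\mu^R\to\mu_*$ and $k_i/R\to\xi_i$, gives

$$\Big\langle\Lambda^{-1}\big(\partial_t+p(-\Delta)-V\big)U_n-\Big[F\Big(\sum U_{n'}\Big)\Big]_n\Big\rangle_{n\Gamma-2}=o(1)|h|^n.$$

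Consider a product of two or more factors of degrees $n_i$, with $\sum n_i=n$. If the factors are bounded in $\langle\cdot\rangle_{n_i\Gamma-1}$, the product is bounded in $\langle\cdot\rangle_{n\Gamma-2}$. Also, Lemma 4 gives

$$\big\langle\mathcal K_{V,(n\Gamma-1)\Lambda}(\Lambda\psi)\big\rangle_{n\Gamma-1}\le C\langle\psi\rangle_{n\Gamma-2}.$$

Induction on $n$ now yields

$$\langle\psi_n\rangle_{n\Gamma-2}+\langle w_n-U_n\rangle_{n\Gamma-1}=o(1)|h|^n.$$

This proves the first statement. The same induction shows that $w_n$ is Lipschitz in $u_0$, with constant $C|h|^n$ in $\langle\cdot\rangle_{n\Gamma-1}$.

For $|h|\le\rho^3$, the choice of $b$ gives $\|w_n(t)\|_X\le C\Lambda\rho^{2n}$ on $[0,T]$, and the same bound for its Lipschitz constant. The support statement in Lemma 4 completes the second assertion.

By (15), $u+aw$ solves (1) up to finitely many terms of degree greater than $5J$ in $h$. Their sum is $O(R^C\rho^{10J+2})$ in $X$. Gronwall's inequality gives the third assertion. ∎

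### 4.3 The high-frequency limit

We use the following form of the two-constants theorem (Ransford 1995). Let $Z$ be holomorphic in a left half-disc of radius $L$ and continuous on its closure. Suppose it is bounded by $\delta'$ everywhere and by $\delta\le\delta'$ on the diameter. Then

$$|Z(s)|\le\delta\,(\delta'/\delta)^{2|s|/L}. \tag{16}$$

Indeed, reflection and the harmonic Schwarz lemma bound the harmonic measure of the arc by $\frac4\pi\arctan(|s|/L)$. The same inequality holds for Banach-valued functions.

Let $\mathcal G$ be a maximal $\rho^4$-separated subset of the ball of radius $\rho^3$ in $\mathcal H$. Comparing volumes gives $|\mathcal G|\ge\rho^{-q}$. A *box* is a subset $\prod_i\{h_i^0,h_i^1\}$ of $\mathcal G^j$ with $h_i^0\ne h_i^1$ for all $i$.

**Lemma 6** *For large $R$ in the sequence and every $u_0\in\mathcal U$, the set*

$$\{h\in\mathcal G^j:\ \mathcal D(S_\mu(T)\Psi_h(u_0);\nu)\le\rho^{9J}|\nu-\mu|\}$$

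*contains no box.*

*Proof* Suppose boxes exist along a subsequence. Write $h^\iota$, $\iota\in\{0,1\}^j$, for the vertices, and set

$$\phi^\iota=S_\mu(T)\Psi_{h^\iota}(u_0),\qquad \chi_i=\frac{h_i^1-h_i^0}{\|h_i^1-h_i^0\|},\qquad \varpi=\prod_i\|h_i^1-h_i^0\|\ge\rho^{8J}.$$

We may assume that each $\chi_i$ converges to some $\chi_i^*\ne0$.

*Step 1: differencing.* For imaginary $s$ with $|s|\le\tau\Lambda$, put

$$\mathcal W(s,\psi)=\frac{S_\nu(s/\Lambda)\psi-S_\mu(s/\Lambda)\psi}{a\kappa_R}.$$

By (5), this is $O(R^C)$ in $X_0$ on the complex unit ball of $X$ about $\phi$. It is holomorphic in $\psi$. Hence $h\mapsto\mathcal W(s,\phi_h)$ is holomorphic and $O(R^C)$ on a ball of radius $R^{-C'}$.

Take $h=(z_1\chi_1,\dots,z_j\chi_j)$. Let $\mathbf u_B,\mathbf v_B,\mathbf W_B$ be the Taylor coefficients of $z^B$ in

$$a^{-1}S_\mu(s/\Lambda)\phi_h,\qquad a^{-1}S_\nu(s/\Lambda)\phi_h,\qquad \mathcal W(s,\phi_h).$$

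We claim that, uniformly in $s$,

$$\varpi^{-1}\sum_\iota(-1)^{j-|\iota|}\mathcal W(s,\phi^\iota)=\mathbf W_{[j]}(s)+o(1). \tag{17}$$

By Lemma 5 and Cauchy's estimates, replacing $\phi^\iota$ by $\phi_{h^\iota}$ costs $O(R^C\rho^{2J})$. The normalized alternating sum is then an average of the mixed derivative in the directions $\chi_1,\dots,\chi_j$, at points with $|h|\le\rho^3$. Moving these points to $h=0$ costs $O(R^C\rho^3)$. This proves (17).

Each $\phi^\iota$ lies in $\mathcal R_\mu$, and by assumption $\mathcal D(\phi^\iota;\nu)\le\rho^{9J}|\nu-\mu|$. So the left side of (17) is within $O(R^C\rho^J)$ of the boundary values of a holomorphic function $\mathbf Z_R$ on the left half-disc of radius $\tau\Lambda$. This function satisfies

$$\|\mathbf Z_R\|\le R^C\rho^{-8J}|\nu-\mu|^{-1}\le e^{2A\Lambda}. \tag{18}$$

*Step 2: the limit on the imaginary axis.* The three generating functions in Step 1 satisfy the analogue of (7) with $\mu^R,\nu^R,E^R$ and $y=Rx$. Their coefficients therefore solve a triangular system.

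The functions $\mathbf u_\emptyset$ and $\mathbf v_\emptyset$ are $O(1/a)$ in $X$. On the segment joining them, the $n$th derivative of either rescaled reaction term is $O(a^{n-g})$. In particular, the potential multiplying the unknown in each linear equation is $O(1/\Lambda)$.

The free propagators are isometries for imaginary $s$. By Gronwall's inequality, the propagators with potential are bounded for $|s|\le\tau\Lambda$. Lemma 5 bounds the initial values in $\|\cdot\|_{(R)}$, and this norm controls the derivatives in $N(\,\cdot\,;E^R)$. Induction on $|B|$ gives

$$\|\mathbf u_B(s)\|_{(R)}+\|\mathbf v_B(s)\|_{(R)}+\|\mathbf W_B(s)\|\le C(1+|s|)^{N_0} \tag{19}$$

for some integer $N_0$ independent of $R$.

For bounded imaginary $s$, the same induction identifies the limit. By Lemma 5, the initial value for $B\ne\emptyset$ is $\prod_{i\in B}\chi_i^*(x)$ times the $z^B$ coefficient of $U(0,k_1\cdot x,\dots,k_j\cdot x)$, up to $o(1)$. The $\chi_i^*$ have bounded degree, so derivatives falling on them contribute $o(1)$.

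Each of $\mathbf u_B,\mathbf v_B,\mathbf W_B$ is therefore, up to $o(1)$, the product of $\prod_{i\in B}\chi_i^*$ and a combination of the waves $\exp(\mathrm i\sum_{i\in B}\pm k_i\cdot x)$. The amplitudes of the waves with all plus signs solve the triangular system of Sect. 3 with data (10).

A product of nonzero trigonometric polynomials is nonzero. Choose $l$ at which $\chi_1^*\cdots\chi_j^*$ has a nonzero Fourier coefficient. Let $Z_R(s)$ be the Fourier coefficient of $\mathbf Z_R(s)$ at $k_1+\dots+k_j+l$, divided by that number. The other sign choices do not contribute, because all $\xi_i$ lie in an open half-space. Thus

$$Z_R(s)\to W_{[j]}(s)\quad\text{locally uniformly on the imaginary axis.}$$

*Step 3: growth in the left half-plane.* Apply (16) to $Z_R(s)/(1-s)^{N_0}$ with $L=\tau\Lambda$. By (17)–(19),

$$|Z_R(s)|\le C|1-s|^{N_0}e^{4A|s|/\tau}.$$

Now apply (16) to $Z_R-W_{[j]}$ on fixed half-discs. It shows that $Z_R\to W_{[j]}$ throughout the left half-plane, so $W_{[j]}$ obeys the same bound.

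On the other hand, $W_{[j]}$ is an exponential polynomial with real rates. Since $W^\sharp\ne0$, one of the rates present is at least

$$D_-|\xi_{[j]}|^{2m}\ge D_-(J/2)^{2m}.$$

Letting $s\to-\infty$ contradicts (14). ∎

### 4.4 Counting

A theorem of Erdős (1964) states that a subset of $\mathcal G^j$ containing no box has at most $C_j|\mathcal G|^{\,j-2^{1-j}}$ elements. Let $\mathcal B\subset\mathcal U'$ be the event in (13). Lemma 6 and Fubini's theorem give

$$\frac1{|\mathcal G|^j}\sum_{h\in\mathcal G^j}\mathbb P\big(u_0\in\mathcal U,\ \Psi_h(u_0)\in\mathcal B\big)\le C_j\rho^{\,2^{1-j}q}. \tag{20}$$

We claim that each probability in this sum is at least $\frac12\mathbb P(\mathcal B)$ for large $R$. Condition on the Fourier modes with $|l|>CR$. The remaining affine slice has dimension $n_R=O(R^d)$, and $\Psi_h$ maps its intersection with $\mathcal U$ into the same slice.

By Lemma 5 and the contraction principle, the image of this intersection covers the slice of $\mathcal U'$. The map increases volumes by at most $(1+\rho)^{n_R}$, which tends to one. By (2), it changes the logarithm of the Gaussian density by at most

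$$C\rho\,n_R\max_{|l_n|\le CR}\sigma_n^{-2}=\rho\,e^{o(\Lambda)}\to0.$$

This proves the claim.

By (20) and the choice of $q$, we get $\mathbb P(\mathcal B)\le2C_je^{-2Q\Lambda}$. This contradicts the assumed failure of (13). Proposition 2 and Theorem 4 are proved. ∎

## 5 Stability of the distance formulation

### 5.1 Observation on a window

Write $\|w\|_\varrho=\sum e^{\varrho|l|}|\hat w(l)|$. By the appendix, there is $\varrho>0$ such that the solutions defining $\mathcal R_\nu$, $\nu\in P$, are uniformly bounded in $\|\cdot\|_{2\varrho}$ on $[-\tau/2,0]$.

**Lemma 7** *For every $\epsilon\in(0,1)$ there is $C$ such that, for $\mu,\nu\in P$, $\phi\in\mathcal R_\mu$ and $\psi\in\mathcal R_\nu$,*

$$\|\psi-\phi\|_\varrho\le C\big(\|\psi-\phi\|+|\nu-\mu|\big)^{1-\epsilon}.$$

*Proof* Let $u,v$ be the two solutions, $w=v-u$, and $\delta=\|w(0)\|+|\nu-\mu|$. Both solutions extend boundedly to the left half-disc of radius $\tau$. By (5), $\|w\|\le C\delta$ on its diameter. With $t_0=\epsilon\tau/2$, inequality (16) gives $\|w(-t_0)\|\le C\delta^{1-\epsilon}$.

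On $[-t_0,0]$ we have

$$w_t=-p_\nu(-\Delta)w+Vw+N(u;\nu-\mu),$$

where $\|V\|_\varrho\le C$ and $\|N(u;\nu-\mu)\|_\varrho\le C|\nu-\mu|$. Use the norm with radius $\varrho(1+t/t_0)$ at time $t$. Since $\varrho|l|/t_0-p_c(|l|^2)$ is bounded above, Duhamel's formula and Gronwall's inequality give

$$\|w(0)\|_\varrho\le C\big(\|w(-t_0)\|+|\nu-\mu|\big).$$

The lemma follows. ∎

*Proof of Theorem 1* Apply Theorem 4 to a countable family of triples $(P,M,\tau)$ exhausting all choices. Enlarging $P$ and $M$ and decreasing $\tau$, we may assume its hypotheses hold.

Let $w=\psi-\phi$, which is bounded. Since $\mathcal D(\psi;\nu)=0$, Theorem 4 and (5) give $|\nu-\mu|\le C\|w\|^{1-\epsilon}$ for every small $\epsilon>0$. Lemma 7 then gives

$$\|w\|_\varrho\le C\|w\|^{1-2\epsilon}. \tag{21}$$

There is $\vartheta\in(0,1)$, independent of $\epsilon$, such that

$$\|w\|\le C\|w\|_{L^2(\omega)}^{\vartheta}\|w\|_\varrho^{1-\vartheta}. \tag{22}$$

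To see this, take a cube $\omega'\subset\omega$. The function $w$ is holomorphic and bounded by $\|w\|_\varrho$ in a product of strips. Apply the two-constants theorem in a strip slit along an interval, one variable at a time. For some $\vartheta_1>0$ this gives

$$\|w\|_\infty\le C\|w\|_{L^\infty(\omega')}^{\vartheta_1}\|w\|_\varrho^{1-\vartheta_1}.$$

Now (22) follows from the elementary bounds

$$\|w\|\le C\|w\|_\infty^{1/2}\|w\|_\varrho^{1/2},\qquad \|w\|_{L^\infty(\omega')}\le C\|w\|_{L^2(\omega')}^{2/(d+2)}\|w\|_{C^1}^{d/(d+2)}.$$

Combining (21) and (22) yields $\|w\|^{\vartheta+2\epsilon}\le C\|w\|_{L^2(\omega)}^\vartheta$. Since $\epsilon$ is arbitrary and $\vartheta$ is fixed, (6) follows. ∎

### 5.2 Noisy pixels

*Proof of Theorem 2* Let $\omega$ be the cube, $w=\hat\psi-\phi$, and $\|\cdot\|_n$ the root mean square over the grid. Near-minimality gives

$$\|w\|_n^2\le2\langle\zeta,w\rangle_n+1/n.$$

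The function $w$ is uniformly analytic. Chebyshev approximation provides a polynomial $\tilde w$, of degree at most $K=\lceil C\log n\rceil$ in each variable, with $|w-\tilde w|\le1/n$ on $\omega$. Let $\Pi$ be the orthogonal projection onto these polynomials in $\langle\cdot,\cdot\rangle_n$. Then

$$\|\tilde w\|_n^2\le4\|\Pi\zeta\|_n\|\tilde w\|_n+4(\|\zeta\|_n+1)/n,\qquad \mathbb E\|\Pi\zeta\|_n^2\le CK^d/n.$$

Hence $\|\tilde w\|_n=O_{\mathbb P}(K^{d/2}n^{-1/2})$.

By Markov's polynomial inequality, $|\tilde w|$ is at least half its maximum on a subcube of side $cK^{-2}$. For large $n$ that subcube contains at least $cK^{-2d}n$ grid points. Therefore

$$\sup_\omega|w|=O_{\mathbb P}\big(n^{-1/2}(\log n)^{3d/2}\big),$$

and Theorem 1 finishes the proof. ∎

### 5.3 Failure of Lipschitz stability

*Proof of Theorem 3* Let $u(t)=S_\mu(t)u_0$ and $V=f'(u)$. For a real trigonometric polynomial $\varphi$, put $w^0(t)=e^{(T-t)p(-\Delta)}\varphi$. Then

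$$w=w^0+\mathcal K_{V,\sigma}(Vw^0)$$

solves the homogeneous linearized equation. By Lemma 4, $w(T)\to\varphi$ as $\sigma\to\infty$. The final values of such solutions are therefore dense in the real space $X_0$.

Let $\nu_n\to\mu$ and $\delta_n=|\nu_n-\mu|$. Passing to a subsequence, suppose $(\nu_n-\mu)/\delta_n\to E$. For real $w_0\in X$, Duhamel's formula shows that

$$\delta_n^{-1}\big(S_{\nu_n}(t)(u_0+\delta_nw_0)-u(t)\big)$$

converges in $C([0,T];X_0)$ to the solution of

$$w_t+p(-\Delta)w-Vw=N(u;E),\qquad w(0)=w_0.$$

By density, $w_0$ can be chosen to make $\|w(T)\|$ arbitrarily small. For large $n$ the perturbed snapshots lie in $\mathcal R_{\nu_n}$, which proves the theorem. ∎

## 6 Example: the Swift–Hohenberg equation

The first test problem of Glasner (2021) is

$$u_t=-(\Delta+K^2)^2u+\alpha u+\beta u^2-\gamma u^3.$$

It has the form (1) with $m=2$, $g=3$ and

$$p(\zeta)=\zeta^2-2K^2\zeta,\qquad f(u)=(\alpha-K^4)u+\beta u^2-\gamma u^3.$$

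It is nondegenerate whenever $\gamma\ne0$. A periodic cube of any known size reduces to $\mathbb T^d$ by scaling. On compact subsets of $\{K>0\}$, the map $(K,\alpha,\beta,\gamma)\mapsto\mu$ is bi-Lipschitz.

Theorems 1 and 2 therefore recover all four parameters, in every dimension, from any patch of almost every transient. This includes early states such as the one in Sect. 4.3 of that paper, provided the initial state is drawn as in (2). The error floor seen there for an equilibrium fit is thus not forced by a lack of information in the exact pattern.

Some restrictions are necessary. If $\beta=\gamma=0$, a change in $\alpha$ is absorbed by rescaling the initial state. Constant initial states reveal nothing about $K$, so an exceptional set cannot be avoided.

## 7 Example: the Gray–Scott system

Consider

$$u_t=D_u\Delta u-uv^2+\mathsf f(1-u),\qquad v_t=D_v\Delta v+uv^2-(\mathsf f+\mathsf k)v.$$

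After time is rescaled by $D_u$, the leading reaction term is $F=D_u^{-1}(-uv^2,uv^2)$. Condition (a) is $D_u\ne D_v$, and (b) is immediate.

For (c), the terms of degree two give $y_{0,1}v^2+2y_{0,2}uv\equiv0$, so $y_0=0$. For $H=\operatorname{diag}(H_u,H_v)$, the terms of degree three give $H_u+2H_v=H_u$ and $H_u+2H_v=H_v$, so $H=0$.

The normalized coefficients include

$$1/D_u,\qquad D_v/D_u,\qquad \mathsf f/D_u,\qquad (\mathsf f+\mathsf k)/D_u.$$

On compact sets with positive diffusivities, these determine $(D_u,D_v,\mathsf f,\mathsf k)$ in a bi-Lipschitz way. Thus, when $D_u\ne D_v$, one patch showing both species almost surely determines all four parameters, with the stability of Theorem 1 and the rate of Theorem 2. No variational structure is used, and translations need no separate treatment.

## 8 Conclusion

For nondegenerate polynomial models and almost every initial state, the equilibrium assumption can be removed from single-image parameter estimation at an arbitrarily small cost in the stability exponent. Theorem 3 shows that some loss is unavoidable.

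The results have several limits. The constants depend on the initial state and are not explicit, so the theorems do not predict accuracy at a given noise level. All components must be observed. Reaction terms containing derivatives, such as those of the polymer model in Glasner (2021), are not covered. Nothing is proved here about the best finite value of the interpolation parameter in that paper, or about the cost of minimizing (3) and (4).

## Appendix

We record the standard local theory used above. For $\nu\in P$ we have $|l|-p_c(|l|^2)\le C$. Hence $e^{-tp(-\Delta)}$ has norm at most $e^{C\operatorname{Re}t}$ on $X_0$ and $X$ when $\operatorname{Re}t\ge0$.

Let $\|\psi\|\le M+1$, with $\psi$ possibly complex. For small $\tau$, the map

$$v\mapsto e^{-tp(-\Delta)}\psi+t\int_0^1e^{-(1-\theta)tp(-\Delta)}f(v(\theta t))\,d\theta$$

is a contraction on the functions bounded by $M+2$ that are continuous on $\{\operatorname{Re}t\ge0,\ |t|\le2\tau\}$ and holomorphic inside. Its fixed point is $S_\nu(t)\psi$, which is holomorphic in $\psi$. The tame bound

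$$\|f(v)\|_X\le C(\|v\|)(1+\|v\|_X)$$

gives $\|S_\nu(t)\psi\|_X\le C(1+\|\psi\|_X)$.

If $u$ and $v$ solve (1) with parameters $\nu$ and $\nu'$, their difference satisfies

$$w_t=-p_{\nu'}(-\Delta)w+f_{\nu'}(v)-f_{\nu'}(u)+N(u;\nu'-\nu).$$

Since $\|N(u;E)\|\le C(1+\|u\|_X)|E|$, Gronwall's inequality gives (5). The same estimates on real time intervals give the openness and Lipschitz properties used in Sect. 4.1.

Suppose $v$ is one of the solutions defining $\mathcal R_\nu$. Then $Z(t)=S_\nu(t+\tau)v(-\tau)$ extends $v$ to the left half-disc of radius $\tau$. Its Fourier coefficients satisfy the equation in complex time, so uniqueness along the imaginary axis gives $Z(\mathrm iy)=S_\nu(\mathrm iy)v(0)$. Thus $\mathcal D(v(0);\nu)=0$, and the infimum is attained.

Finally, the contraction also works for real times $0\le t\le2\varrho$ in the norm $\sup_t\sum e^{t|l|}|\hat v(t,l)|$, provided $\varrho\le\tau/4$ is small. This is the Gevrey argument of Foias and Temam (1989). Starting it at each time in $[-\tau,-2\varrho]$ gives the analytic bound in Sect. 5.1.

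## References

Alberti GS, Sanna S, Santacesaria M (2026) Inverse problems with a single random experiment. arXiv:2612.13517

Boullé N, Halikias D, Otto SE, Townsend A (2026) One-shot identification of analytic systems. arXiv:2611.30470

Chen B, Ren K (2026) Recovering the initial condition and physical coefficients in a nonlinear PDE model of cell invasion. arXiv:2606.11554

Dong H, Zhang QS (2020) Time analyticity for the heat equation and Navier–Stokes equations. J Funct Anal 279:108563

Erdős P (1964) On extremal problems of graphs and generalized graphs. Israel J Math 2:183–190

Foias C, Saut J-C (1987) Linearization and normal form of the Navier–Stokes equations with potential forces. Ann Inst H Poincaré Anal Non Linéaire 4:1–47

Foias C, Temam R (1989) Gevrey class regularity for the solutions of the Navier–Stokes equations. J Funct Anal 87:359–369

Garvie MR, Maini PK, Trenchea C (2010) An efficient and robust numerical algorithm for estimating parameters in Turing systems. J Comput Phys 229:7058–7071

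Glasner K (2021) Optimization algorithms for parameter identification in parabolic partial differential equations. Comput Appl Math 40:146

Kaltenbacher B, Rundell W (2019) On the identification of a nonlinear term in a reaction-diffusion equation. arXiv:1905.12067

Kaltenbacher B, Rundell W (2020) The inverse problem of reconstructing reaction-diffusion systems. arXiv:2003.00489

Kurylev Y, Lassas M, Uhlmann G (2018) Inverse problems for Lorentzian manifolds and non-linear hyperbolic equations. Invent Math 212:781–857

Lees M, Protter MH (1961) Unique continuation for parabolic differential equations and inequalities. Duke Math J 28:369–382

Matas-Gil A, Endres RG (2023) Unraveling biochemical spatial patterns: machine learning approaches to the inverse problem of Turing patterns. arXiv:2309.06339

Ransford T (1995) Potential theory in the complex plane. Cambridge University Press, Cambridge

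Schlicke P (2026) Identifiability of a linear dynamical reaction-diffusion system with directed interactions from the second-order statistics of a single snapshot. arXiv:2610.07341

Sgura I, Lawless AS, Bozzini B (2019) Parameter estimation for a morphochemical reaction-diffusion model of electrochemical pattern formation. Inverse Probl Sci Eng 27:618–647

Zakharov VE, Schulman EI (1980) Degenerative dispersion laws, motion invariants and kinetic equations. Physica D 1:192–202
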